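# Infection and Immunization Dynamics Is Turing Complete on a Fixed Weighted Graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** Infection and immunization dynamics (InImDyn) searches for a dominant set of an edge-weighted graph by steps of linear cost, each of which increases the average payoff. We show that, with pure strategy selection and exact arithmetic, it is a universal computer. There is one graph, with symmetric rational weights and exactly two dominant sets, in which any program can be encoded as a rational initial state. The trajectory converges to the first dominant set if the program accepts, to the second if it rejects, and to an unstable equilibrium if it runs forever. Hence it is undecidable whether the dynamics finds a dominant set, and when it does, no computable function of the input bounds the time it needs. The same holds if the start is fixed at the barycenter or at a pure strategy and the weights are the input. The construction extends to convex quadratics whose matrix is arbitrarily close to the identity. There it shows that the linear convergence rate of InImDyn, greedy coordinate descent, matching pursuit and the Frank–Wolfe method on the $\ell^1$ ball cannot be computed from the starting point.

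## 1 Introduction

A dominant set is a cluster in an edge-weighted graph that corresponds to a strict local maximizer of a quadratic form on the simplex [1]. Rota Bulò, Bomze and Pelillo [2] proposed to find one by InImDyn, a population dynamics studied further in [3]. They proved that a step takes linear time and that, for symmetric weights, the payoff increases and the asymptotically stable states are the evolutionarily stable ones. Their evidence on the *number* of steps was experimental.

Later work identified the method with the away-step Frank–Wolfe algorithm, bounded the time to reach an approximate equilibrium [4], and bounded the time to identify the support near a solution [5]. An approximate equilibrium, however, need not be near a cluster. These results therefore leave open whether a given run will find a dominant set, and how long this can take. Finding a local optimum of a quadratic program is NP-hard [6], and finding an equilibrium is CLS-complete [7], so one might expect the answer to be exponential time.

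In this paper we show that there is no computable bound at all, even for a fixed number of objects. We construct a graph that consists of two three-element clusters in an almost uniform background. On this graph InImDyn runs an arbitrary program, and the cluster it selects is the program's answer. Exhaustive search finds both clusters in bounded time, so the difficulty lies in the dynamics. The result concerns exact arithmetic and specially tuned weights on a very large graph, and it makes no claim about typical data.

The closest earlier result is due to Andrade, Frongillo and Piliouras [10]. They proved that continuous-time replicator dynamics is Turing complete when the payoff matrix is not required to be symmetric; in discrete time they simulate only bounded computations. The simplex method [8] and online gradient descent [9] can perform polynomial-space computations. Other computability questions have been studied for basin probabilities of replicator dynamics [11] and for block coordinate methods on general functions [12]. Our dynamics is a finite rational algorithm that strictly increases a quadratic potential at every step, and it simulates unbounded computations in fixed dimension.

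We borrow three ideas. Simulating machines by piecewise linear maps is classical [13]. Šíma and Orponen [14] drove a computation in a symmetric network by a clock subnetwork, though their networks grow with the memory used. Factorization into positive definite matrices goes back at least to Ballantine [15]. The new ingredient is a way to make a greedy rule follow a prescribed schedule, stably enough to survive the nonlinearity of InImDyn forever.

The method is not tied to the simplex or to nonconvexity. In the last section we apply it to three classical greedy algorithms on strongly convex quadratics.

## 2 Basics of Infection and Immunization

Let $A=(a_{ij})$ be a symmetric nonnegative $n\times n$ matrix with zero diagonal. We write $\Delta$ for the standard simplex, $e^i$ for its vertices and $e$ for an all-ones vector. As in [2], we put $\pi(y|x)=y^\top Ax$ and $\pi(x)=\pi(x|x)$. We call $\pi(e^i-x|x)=(Ax)_i-\pi(x)$ the *advantage* of object $i$. Unmarked norms are Euclidean.

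A state $x\in\Delta$ is a *Nash equilibrium* if no advantage is positive. Since $A$ is symmetric, it is an *evolutionarily stable strategy* (ESS) exactly when it is a strict local maximizer of $\pi$ on $\Delta$. Every dominant set is the support of an ESS. Conversely, the support of an ESS is a dominant set if all objects outside it have negative advantage [1,2].

Call $i$ *admissible* if its advantage is positive or $x_i>0$. One step of InImDyn with pure strategy selection is as follows.

1. Choose an admissible $i$ whose advantage is largest in absolute value. If this value is zero, stay at $x$.
2. Move along the line through $x$ and $e^i$, towards $e^i$ if the advantage is positive and away from it otherwise.
3. Stop when the advantage of $i$ vanishes or $x_i$ reaches zero.

The restriction to admissible objects is implicit in [2], since the co-strategy of an absent object is $x$ itself. Rational data give rational iterates. All our results hold for every way of breaking ties. We recall a standard fact.

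**Lemma 1.** *The payoff increases along the segment traversed in each step. Every trajectory has a subsequence along which the largest advantage tends to zero.*

*Proof.* The derivative of $\pi$ along the segment is a positive multiple of the absolute advantage of $i$. In particular the vertex $e^i$, whose payoff is zero, is never reached. A step that ends with $x_i=0$ shrinks the support, so infinitely many steps end with vanishing advantage. Unless it stays put, such a step gains $\pi(e^i-x|x)^2/|(e^i-x)^\top A(e^i-x)|$. The denominators are bounded and the gains are summable. ∎

## 3 Dominant Sets and the Halting Problem

A *counter machine* has finitely many counters and states, including two final states, *accept* and *reject*. Every other state carries one instruction of one of the forms

- add 1 to counter $B$ and go to state $\sigma'$;
- if $B>0$, subtract 1 from it and go to $\sigma'$, otherwise go to $\sigma''$.

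The input $\nu\in\mathbb N$ is placed in the first counter. There is a *universal* counter machine, which simulates any Turing machine on any input under a computable encoding [16].

**Theorem 1.** *Let $\mathcal C$ be a counter machine and $0<\varepsilon\le10^{-3}$. There are an integer $n$, disjoint triples $S_+,S_-\subset\{1,\dots,n\}$ and a computable map $\nu\mapsto(A,x^{(0)})$, with rational values, that have the following properties.*

*(i) $A$ is symmetric with zero diagonal. Eight edges within $S_+\cup S_-$ have weight $7/4$ or $1/4$, and all other weights are within $\varepsilon$ of 1. There are exactly two ESSs, $x^+$ and $x^-$. They do not depend on $\nu$, their payoff is $49/48$, and their supports $S_+$ and $S_-$ are dominant sets. There is also a Nash equilibrium $x^*$ with payoff 1 and all entries at most $\varepsilon$.*

*(ii) Started at $x^{(0)}$, InImDyn converges to $x^+$ if $\mathcal C$ accepts $\nu$, and to $x^-$ if $\mathcal C$ rejects $\nu$. If $\mathcal C$ does not halt, it converges to $x^*$ and its payoff stays below 1.*

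*The map can be chosen in any one of three forms: (a) $A$ does not depend on $\nu$; (b) $x^{(0)}$ is the barycenter; (c) $x^{(0)}=e^n$.*

**Corollary 1.** *For a suitable fixed $n$, the following hold in each of the forms (a)–(c).*

1. *It is undecidable whether InImDyn converges to an ESS. No algorithm computes its limit to within $1/6$ in the maximum norm.*
2. *No algorithm that always halts can name the dominant set found by InImDyn on all the inputs where one is found.*
3. *On those inputs, the number of steps until the payoff exceeds 1 is not bounded by any computable function of the input length.*

*Proof.* Take $\mathcal C$ universal. Each of $x^\pm$ has an entry $5/12$ (Section 6.1) at which the other two possible limits are at most $\varepsilon$. So either algorithm in the first claim would solve the halting problem. The second claim holds because the accepted and the rejected inputs are recursively inseparable. A bound as in the third would let us decide halting by running the dynamics for that many steps. ∎

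In particular, no computable tolerance for the stopping test of [2] can guarantee that the returned state is close to the limit of the run. The next three sections prove Theorem 1.

## 4 Counter Machines as Sequences of Linear Maps

We first turn $\mathcal C$ into a fixed list of operations that is repeated over and over. We use integer registers $R_1,\dots,R_d$. They are the counters, a register $Q_\sigma$ for each state (1 for the current state and 0 otherwise), scratch registers $T_0,\dots,T_3$, and two flags $F_1,F_2$. We identify a register with its index.

The operation $\mathrm{inc}(j)$ adds 1 to $R_j$. For $i\notin J$, the operation $\mathrm{dec}(i;J)$ does nothing if $R_i=0$, and otherwise subtracts 1 from $R_i$ and from every register in $J$. We use it only where the results are nonnegative. If $T_0=0$, the sequence
$$\mathrm{inc}(T_0);\quad \mathrm{dec}(i;J\cup\{T_0\});\quad \mathrm{inc}(j)\text{ for }j\in J';\quad \mathrm{dec}(T_0;J')$$
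has no net effect when $R_i=0$. Otherwise it lowers $R_i$ and the registers in $J$, and raises those in $J'$. We call it $\mathrm{move}(i;J;J')$.

An instruction of the first form at state $\sigma$ is coded by $\mathrm{move}(Q_\sigma;\emptyset;\{B,Q_{\sigma'}\})$. One of the second form is coded by
$$\mathrm{move}(Q_\sigma;\emptyset;\{T_1,T_2\});\quad \mathrm{move}(B;\emptyset;\{T_1,T_3\});\quad \mathrm{dec}(T_1;\emptyset);$$
$$\mathrm{move}(T_1;\{T_2,T_3\};\{Q_{\sigma'}\});\quad \mathrm{move}(T_2;\emptyset;\{Q_{\sigma''}\});\quad \mathrm{move}(T_3;\emptyset;\{B\}).$$
After the third operation, $T_1=1$ exactly when the state was $\sigma$ and $B$ was positive. Thus each code executes its instruction if the state is $\sigma$, has no net effect otherwise, and returns the scratch registers to zero.

A *round* consists of:

1. $\mathrm{inc}(F_1)$ and $\mathrm{inc}(F_2)$;
2. the codes of all instructions;
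3. $\mathrm{dec}(Q_{\rm accept};\{F_1\})$ and $\mathrm{dec}(Q_{\rm reject};\{F_2\})$;
4. an unconditional decrement of both flags.

Call $R$ *running* if it represents a configuration of $\mathcal C$ with scratch registers and flags at zero. A round started at a running $R$ advances the machine by at least one step, unless it is already in a final state. It ends at a vector $R'$, which is again running if no final state has been reached. Otherwise $F_1=-1$ after acceptance and $F_2=-1$ after rejection.

Fix $K\ge5$. A vector $\xi\in\mathbb R^d$ *encodes* $R$ if $\xi_j=\theta_jK^{-R_j}$ with all $\theta_j\in[2/3,3/2]$. We act on $\xi$ by two kinds of *blocks*.

- A *linear block* multiplies $\xi$ by a symmetric positive definite matrix.
- A *gate* at coordinate $j$ multiplies $\xi_j$ by $K$ if $0<\xi_j\le3/K$ (the gate is *low*), and does nothing if $\xi_j\ge2/3$ (the gate is *high*).

**Lemma 2.** *There is a list of $p$ blocks, the first of them linear, with the following property. If $\xi$ encodes a running $R$, then every gate is low or high, the input of every block has norm at most $\Gamma$, and the output $\xi'$ encodes $R'$ with the same factors $\theta_j$. The integers $p$ and $\Gamma$ do not depend on $K$. Each matrix used is either rational and independent of $K$, or diagonal with entries in $\{1,K,1/K\}$.*

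*Proof.* Increments and the final decrement are diagonal linear blocks. For $\mathrm{dec}(i;J)$, let $V$ be the linear map that doubles $\xi_i$ and adds the old $\xi_i$ to each $\xi_j$, $j\in J$. Apply $V$, then a gate at each coordinate in $J\cup\{i\}$, then $V^{-1}$.

If $R_i=0$, all these gates are high and nothing changes. If $R_i>0$, all registers in $J\cup\{i\}$ are positive, so all the gates are low. Multiplying these coordinates by $K$ commutes with $V$, so the effect is the required one.

The matrix $V$ is diagonalizable over $\mathbb Q$ with eigenvalues 1 and 2. Therefore
$$V^{\pm1}=W\Sigma W^{-1}=(W\Sigma W^\top)(WW^\top)^{-1}$$
with $\Sigma$ positive diagonal, which is a product of two linear blocks. Entries are at most $3/2$ before each operation and at most 3 before and after each gate. This gives $\Gamma$. ∎

## 5 A Greedy Iteration That Computes

Let $M$ be symmetric with unit diagonal, and call $r=Mz$ the *residual* of $z$. To *update* coordinate $i$ is to replace $z_i$ by $z_i-r_i$. The *Gauss–Southwell* iteration always updates a coordinate with the largest $|r_i|$. We shall see in Section 6 that, near an equilibrium, InImDyn is a small perturbation of it.

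Two obstacles stand in the way of computing with this iteration. By symmetry every influence is returned to its source, and the greedy rule chooses the order of the updates. We store each number as the half-difference of a pair of coordinates. The mean of the pair carries a much larger clock signal, which dictates the order. The returned influence is then used to perform the linear maps.

### 5.1 The Matrix

Put $n_0=2d+8d(p+1)$ and $\Lambda=10^{n_0+3}\Gamma$. Let $q$ be an even integer, large enough for the finitely many requirements below, and set
$$s=q^{-2},\qquad K=1+(1-s)\Lambda^2\in[\Lambda^2/2,\,2\Lambda^2].$$
For a linear block $\beta\in\{1,\dots,p\}$, let $P_\beta$ be its matrix and $\lambda_\beta=q^{-3}$. For a gate $\beta$ at $j$, let $P_\beta$ multiply coordinate $j$ by $K$, and let $\lambda_\beta=s^2$. Write $D_\beta=\lambda_1\cdots\lambda_{\beta-1}$ and $\rho=\lambda_1\cdots\lambda_p$.

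**Cells.** Define
$$G_\beta=\frac{\lambda_\beta P_\beta-s^2I}{1-s}\quad(1\le\beta\le p),\qquad G_0=sI-\sum_{\beta\ge1}G_\beta .$$
For large $q$ these matrices are positive semidefinite. By an $LDL^\top$ factorization and the four-square theorem, we can write $G_\beta=\sum_{v\in Z_\beta}c_vc_v^\top$ with $4d$ rational vectors $c_v$. For a gate at $j$ we use instead the single vector $\Lambda s\,e^j$, and call its index the *sensor* of the gate. With $Z$ the disjoint union of $Z_0,\dots,Z_p$, we have
$$\sum_{v\in Z}c_vc_v^\top=sI,\qquad s^2I+(1-s)G_\beta=\lambda_\beta P_\beta .\tag{1}$$
The *cells* are the elements of $X=\{1,\dots,d\}$, the elements of $Z$, and an *alarm* $\alpha$, for which we put $c_\alpha=\frac32(e^{F_1}-e^{F_2})$. Each cell $v$ owns a pair of coordinates $v^+,v^-$.

**Schedule.** Block $\beta$ has four *stages*, which list in turn the cells of
$$X,\qquad Z\setminus Z_\beta,\qquad X,\qquad Z .$$
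Each entry of these lists is a *period*, and a block has at most $n_0$ periods. Number the periods of all blocks $\ell=1,\dots,L$, and let $v(\ell)$ be the cell of period $\ell$.

The $i$th period of block $\beta$ has *amplitude* $\bar h_\ell=10^{-i}\Lambda D_\beta$. In stages 3 and 4 of a gate, the amplitude is further multiplied by $s$. Extend the sequence by $\bar h_{\ell+L}=\rho\bar h_\ell$. For large $q$,
$$\bar h_{\ell+1}\le\bar h_\ell/10\quad\text{for all }\ell.\tag{2}$$
Period $\ell$ owns a *clock* $H_\ell$, which is a set of $1/(2\rho)$ further coordinates. Let $N$ be the total number of coordinates.

**The form.** For $z\in\mathbb R^N$, let $h_\ell$ be the mean of $z$ on $H_\ell$, and put
$$\tau_v=\tfrac12\sum_{\ell:\,v(\ell)=v}h_\ell,\qquad o_v=\tfrac12(z_{v^+}+z_{v^-})-\tau_v,\qquad y_v=\tfrac12(z_{v^+}-z_{v^-}).$$
Write $y_X$ and $y_Z$ for the corresponding subvectors. We define $M$ by
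$$z^\top Mz=\sum_\ell\Big(\sum_{i\in H_\ell}z_i^2-\tfrac12h_\ell^2\Big)+2\sum_v(o_v^2+y_v^2)-4\sum_{v\in Z\cup\{\alpha\}}y_v\,c_v^\top y_X .\tag{3}$$
Note that $2(o_v^2+y_v^2)=(z_{v^+}-\tau_v)^2+(z_{v^-}-\tau_v)^2$, so the terms in $h_\ell^2$ cancel. Hence $M$ has unit diagonal, and its only other nonzero entries are:

- $-\rho$ between $H_\ell$ and $v(\ell)^\pm$;
- $2\rho^2$ between different clocks of the same cell;
- $-\frac12c_{vj}$ between $v^\pm$ and $j^\pm$, and $+\frac12c_{vj}$ between $v^\pm$ and $j^\mp$, for $v\in Z\cup\{\alpha\}$ and $j\in X$.

The eight entries between the alarm and the flags are $\pm3/4$. All other off-diagonal entries are at most $\varepsilon$ in absolute value when $q$ is large. The residuals are
$$r_i=z_i-\rho h_\ell-2\rho\,o_{v(\ell)}\quad(i\in H_\ell),\qquad r_{v^\pm}=o_v\pm g_v,\tag{4}$$
where $g_v=y_v-c_v^\top y_X$ for $v\notin X$, and $g_j=y_j-\sum_{v\notin X}c_{vj}y_v$ for $j\in X$.

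The clock term of (3) is positive definite. Completing squares turns the terms in $y$ into
$$2\sum_{v\notin X}g_v^2+2\,y_X^\top\big((1-s)I-c_\alpha c_\alpha^\top\big)y_X .$$
Thus **$M$ is nonsingular and has exactly one negative eigenvalue**. It is positive definite on the vectors that vanish at $\alpha^\pm$.

### 5.2 One Round

For $h\in\mathbb R^L$ and $\xi\in\mathbb R^d$, let $\Psi(h,\xi)$ be the vector that equals $h_\ell$ on $H_\ell$, vanishes at $\alpha^\pm$, and has
$$y_X=\xi,\qquad y_v=c_v^\top\xi\ \ (v\in Z),\qquad o_v=0\ \text{ for all }v.$$
The map $\Psi$ is linear and injective. We call $(h,\xi)$ *valid* for $R$ if $\xi$ encodes $R$ and $h_\ell/\bar h_\ell\in[2/3,3/2]$ for all $\ell$.

Given a running $R$, form a list of *batches*: $H_1$, the pair of $v(1)$, $H_2$, the pair of $v(2)$, and so on. After stage 2 of each high gate, insert the pair of its sensor as an extra batch. Two coordinates of the same batch are never coupled by $M$. A coordinate is *due* if it belongs to the current batch and has not yet been updated in it.

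**Lemma 3.** *Let $(h,\xi)$ be valid for a running $R$. Starting from $\Psi(h,\xi)$, update the batches in turn, in any order within each batch.*

1. *The final vector is $\rho\Psi(h,\xi')$.*
2. *At each step, the absolute residual of every due coordinate exceeds that of every coordinate that is not due by at least $\bar h_L/20$.*
3. *The same sequence of updates maps every vector that vanishes at $\alpha^\pm$ into the range of $\Psi$.*

*Proof.* *Claim 1.* At the start of period $\ell$ all $o_v$ vanish. By (4), updating $H_\ell$ multiplies it by $\rho$. This makes $o_{v(\ell)}=(1-\rho)h_\ell/2$ and changes no $y_v$. Updating the pair of a cell $v$ sets $o_v=g_v=0$ and leaves the other cells unchanged.

Suppose that block $\beta$ starts with $y_X=y$ and $y_v=c_v^\top y$ on $Z$, where $y$ is $D_\beta$ times the input of the block. By (1), stage 1 gives $y_X=sy$. Stage 2 sets $y_v=s\,c_v^\top y$ on $Z\setminus Z_\beta$. Stage 3 therefore gives $y_X=y'$, where
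$$y'=(sI-G_\beta)\,sy+G_\beta y=\lambda_\beta P_\beta y .$$
At a high gate the sensor has also been updated, and instead $y'=s^2y=\lambda_\beta y$. Stage 4 sets $y_v=c_v^\top y'$ on $Z$. In every case $y'$ is $\lambda_\beta D_\beta$ times the output of the block, and $\|y'\|\le s\|y\|$. This proves the first claim.

*Claim 2.* Write $D=D_\beta$. We first bound $g_v$ between batches. For every cell,
$$|g_v|\le3\|y_X\|+\|y_Z\|.$$
Throughout the block, the values in $y_X$ and $y_Z$ are taken or read from $y$, $sy$ and $y'$. Hence $\|y_X\|\le2\Gamma D$ and $\|y_Z\|\le3\Gamma D$.

In stages 3 and 4 of a gate, they come from $sy$ and $y'$ only, except at a low sensor. There $|y_v|\le\Lambda sD\cdot3/K\le sD$. So in these stages both bounds improve by a factor $s$. By the choice of amplitudes,
$$|g_v|\le\bar h_\ell/100\quad\text{before each of the two batches of period }\ell.\tag{5}$$

Consider the batch $H_\ell$. The due residuals equal $(1-\rho)h_\ell$, and the updated ones are zero. Cell residuals are at most $h_\ell/2+\bar h_\ell/100$. By (2) and (4), the residuals of the other clocks are at most $0.16\,\bar h_\ell$. The margin holds.

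Consider next the pair of $v(\ell)$, and put $o=(1-\rho)h_\ell/2\ge0.33\,\bar h_\ell$. The due residuals lie within $\bar h_\ell/100$ of $o$, and all clock residuals stay below $0.17\,\bar h_\ell$. Off-diagonal entries of $M$ are at most $3/4$ in absolute value. So even after the first of the two updates, the residuals of the other cells are at most $\frac34(o+0.01\bar h_\ell)+0.01\bar h_\ell$. The margin is at least
$$o/4-0.0275\,\bar h_\ell\ge\bar h_\ell/20 .$$

Consider finally the extra batch of a high gate at $j$. Its residuals are $\pm g$, where
$$g=(1-s)\Lambda s\,y_j\ge0.6\,\Lambda sD.$$
The sensor contributes only $\Lambda^2s^2y_j\le s\Gamma D$ to $g_j$, so the other cells have residuals at most $10s\Gamma D$. The clocks have residuals at most $0.15\,\Lambda sD$. All of these are at most $g/4$, and the first update changes them by at most $\varepsilon g$. The margin holds again.

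*Claim 3.* The coordinates of a clock are uncoupled and have the same entries towards all other coordinates, so they are equal after their batch. Every cell other than $\alpha$ is updated after the last change of its $\tau_v$, so $o_v=0$ at the end. The cells of $Z$ are updated after those of $X$, so $y_v=c_v^\top y_X$. ∎

### 5.3 Perturbed Iterations

Call a sequence *$C$-greedy* if every step taken from a point with $\|z\|\le1/C$ has the form $z\mapsto z-\gamma e^i$, where
$$|r_i|\ge\max_j|r_j|-C\|z\|^2,\qquad|\gamma-r_i|\le C\|z\|^2 .$$
Let $R^\kappa$ be the register vector after $\kappa$ rounds on input $\nu$, and put $\xi^0_j=K^{-R^0_j}$.

**Lemma 4.** *Fix $C>0$. For every sufficiently small $\eta_0>0$ and every $\nu$, put $\eta=\eta_0K^{-\nu}$ and $\eta_\kappa=\eta\rho^\kappa$. Consider a $C$-greedy sequence started at $\eta(\Psi(\bar h,\xi^0)+f^0)$, where $\|f^0\|\le\eta$ and $f^0$ vanishes at $\alpha^\pm$. It follows the batches of one round after another, up to the end of the round in which $\mathcal C$ halts, or forever. After $\kappa$ rounds it equals*
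$$\eta_\kappa\Psi(h^\kappa,\xi^\kappa)+O(\eta_\kappa^2),$$
*with $(h^\kappa,\xi^\kappa)$ valid for $R^\kappa$. During the next round, if $R^\kappa$ is running, it stays within $O(\eta_\kappa^2)$ of $\eta_\kappa$ times the corresponding iterate of Lemma 3. The constants do not depend on $\nu$, $\kappa$ or $\eta_0$.*

*Proof.* Suppose that a round starts at $\eta_\kappa(\Psi(h^\kappa,\xi^\kappa)+f^\kappa)$ with valid parameters and $\|f^\kappa\|\le C_1\eta_\kappa$. Divide all vectors by $\eta_\kappa$. The iterates of Lemma 3 are uniformly bounded, and a round has boundedly many steps.

As long as our iterates stay within distance 1 of the exact ones, each step is an exact update plus an error $O(\eta_\kappa)$. By induction on the steps, they then stay within $O((1+C_1)\eta_\kappa)$ of the exact ones. For small $\eta_0$, the margin in Lemma 3 forces each chosen coordinate to be due.

Let $\Pi$ be the product of the exact updates of this round. The round ends at
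$$\Pi\Psi(h^\kappa,\xi^\kappa)+\Pi f^\kappa+f,\qquad\|f\|\le C_2\eta_\kappa,$$
where $C_2$ does not depend on $C_1$. The alarm is never updated, so $\Pi f^\kappa$ lies in the range of $\Psi$ by Lemma 3. We absorb it into the parameters. The end point is then $\rho\,(\Psi(h^{\kappa+1},\xi^{\kappa+1})+f^{\kappa+1})$, where $f^{\kappa+1}=f/\rho$ and
$$(h^{\kappa+1},\xi^{\kappa+1})=(h^\kappa,(\xi^\kappa)')+O(\eta_\kappa).$$
The choice $C_1=\max\{1,C_2/\rho^2\}$ gives $\|f^{\kappa+1}\|\le C_1\eta_{\kappa+1}$.

It remains to check validity. A register grows by at most $p$ in a round. So in this round each factor $\theta_j$ changes by at most
$$O(\eta_\kappa)\,K^{\nu+1+p(\kappa+1)}=O\big(\eta_0(\rho K^p)^\kappa\big),$$
and each $h_\ell/\bar h_\ell$ changes by $O(\eta_\kappa)$. For large $q$ we have $\rho K^p\le(K/q^3)^p\le1/2$. All these factors start at 1, and their total change is below $1/3$ when $\eta_0$ is small. ∎

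## 6 From Quadratic Forms to Graphs

### 6.1 The Graph and Its Dominant Sets

Take a rational $b\in[0,2]^N$, add $k$ *background* objects, and put $n=N+k$. For $u=(u',u'')\in\mathbb R^N\times\mathbb R^k$, let $\bar u$ be the mean of $u''$ and let $z=\bar ub-u'$. Define $\hat M$ and $A$ by
$$u^\top\hat Mu=z^\top Mz+\omega\|u''-\bar ue\|^2,\qquad\omega=\frac{k^2-b^\top Mb}{k(k-1)},\qquad A=ee^\top-\hat M .$$
The choice of $\omega$ makes the diagonal of $A$ zero. The weights are:

- $1-M_{ij}$ between $i,j\le N$;
- $1+(Mb)_j/k$ between $j\le N$ and a background object;
- $\omega$ between two background objects.

Fix $k\ge\max\{10^4N,2/\varepsilon\}$ so large that the last two kinds are within $\varepsilon$ of 1 for every $b$.

Let $x^*\in\Delta$ be proportional to $(b,e)$. It spans the kernel of $\hat M$, so $Ax^*=e$, and it is a Nash equilibrium with payoff 1. Put
$$S_+=\{\alpha^-,F_1^-,F_2^+\},\qquad S_-=\{\alpha^+,F_1^+,F_2^-\}.$$
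Each alarm coordinate has weight $7/4$ to the flag coordinates of its own triple and $1/4$ to those of the other. The remaining weights within $S_+\cup S_-$ equal 1. Let $x^\pm$ have entries $(\frac5{12},\frac7{24},\frac7{24})$ on $S_\pm$, in the order listed, and zero elsewhere. We write $\langle x,y\rangle=-x^\top\hat My$, which equals $\pi(x|y)-1$ on $\Delta$.

**Lemma 5.** *Part (i) of Theorem 1 holds. A trajectory that reaches a state with $\pi(x)>1$ and $\langle x^\pm,x\rangle>0$ converges to $x^\pm$.*

*Proof.* Against $x^+$, the members of $S_+$ earn $49/48$, the members of $S_-$ earn $9/16$ or $11/16$, and all other objects earn at most $1+\varepsilon$. For a nonzero direction $(-a-a',a,a')$ within $S_+$, the form $A$ takes the value $2aa'-\frac72(a+a')^2<0$. So $x^+$ is an ESS and $S_+$ is a dominant set. The same holds for $x^-$.

The form $\langle\cdot,\cdot\rangle$ has exactly one positive eigenvalue. The set where $\langle u,u\rangle>0$ is therefore the union of two opposite open convex cones. For $x,y$ in this set, the reverse Cauchy–Schwarz inequality
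$$\langle x,y\rangle^2\ge\langle x,x\rangle\langle y,y\rangle$$
holds, and $\langle x,y\rangle>0$ exactly when $x$ and $y$ lie in the same cone. Since $\langle x^+,x^-\rangle<0$, each cone contains one of $x^\pm$.

Let $y$ be a Nash equilibrium in the cone of $x^+$. The two equilibrium conditions give
$$0<\langle x^+,y\rangle\le\min\{\langle x^+,x^+\rangle,\langle y,y\rangle\},$$
so all three numbers are equal. Then $y$ is supported on $S_+$ and $(y-x^+)^\top A(y-x^+)=0$, which forces $y=x^+$. A maximizer of $\pi$ over the part of $\Delta$ in this cone exists and is a Nash equilibrium, so $x^+$ is the unique maximizer.

By Lemma 1, a trajectory that enters the cone stays in it and has a Nash accumulation point there. Its payoff therefore tends to $49/48$, and it converges to $x^+$. The other cone is symmetric.

Finally, for any $y\in\Delta$,
$$\pi\big((1-\gamma)y+\gamma x^*\big)-1=(1-\gamma)^2(\pi(y)-1).$$
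Taking $y=x^+$ shows that $x^*$ is not an ESS. The identity also shows that any other ESS has payoff above 1, so it is $x^+$ or $x^-$. ∎

### 6.2 The Simulation

We represent a state as $x=u/w$, where $u=(b-z,e)$ and $w=e^\top u$. Put $E=z^\top Mz$ and $r=-\hat Mu$. On the first $N$ objects $r$ is the residual $Mz$, and on the background it equals $-b^\top Mz/k$. Then
$$\pi(x)=1-E/w^2,\qquad w\,\pi(e^i-x|x)=r_i+E/w .\tag{6}$$

Moving along the line through $x$ and $e^i$ amounts to adding some $\gamma$ to $u_i$. For $i\le N$ this subtracts $\gamma$ from $z_i$. The advantage of $i$ vanishes when
$$(r_i-\gamma)(w+\gamma)+E-2\gamma r_i+\gamma^2=0,$$
that is, when
$$\gamma=\frac{r_iw+E}{w+r_i}=r_i+\frac{E-r_i^2}{w+r_i}.\tag{7}$$

Consider the *free* dynamics, which maximizes the absolute advantage over all objects and applies (7) regardless of the boundary of $\Delta$. For small $z$ we have $w\ge2$. Background residuals are at most $(2N/k)\|Mz\|_\infty$, while $E=O(\|Mz\|_\infty^2)$ because $M$ is nonsingular. So no background object is chosen. By (6) and (7), the free dynamics is $C$-greedy for a constant $C$ independent of $b$.

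Suppose that at some state every possible free step gives $u_i+\gamma>0$. Then each such $i$ is admissible, because $\gamma$ has the sign of its advantage. Hence the steps of InImDyn from this state are exactly the free steps.

Fix a small rational $\eta_0$ as in Lemma 4, and put $z^0=\eta\Psi(\bar h,\xi^0)$. This vector is rational and computable from $\nu$. The three forms of Theorem 1 are obtained as follows.

**(a)** Take $b=e$, and let $x^{(0)}$ be proportional to $(e-z^0,e)$.

**(b)** Take $b=e+z^0$. The barycenter then corresponds to $z=z^0$.

In both cases $z$ stays small during the simulation, so all entries of $u$ stay positive.

**(c)** Take $b=z^0$ and start at the background vertex $e^n$. For small $\eta_0$ we have $\omega\ge1+1/k>1+(Mb)_j/k$ for all $j\le N$. From the uniform state on fewer than $k$ background objects, InImDyn therefore chooses another background object and moves to the uniform state on the enlarged set. After $k-1$ steps it reaches $u=(0,e)$, that is, $z=z^0$.

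For (c) we must also check that $z^0\ge0$ and that every update leaves $z_i<z_i^0$. For clocks this is clear, and the alarm coordinates stay at zero. Any other cell $v$ is first scheduled in some period $\ell$ of the first block, where $\bar h_\ell\ge1000\,\Gamma$. That block is linear, so $v$ is not updated earlier. The coordinates of $v$ start at no less than $\eta(\bar h_\ell/2-\Gamma)$. By (2) and Lemma 4, after any update they are at most $\eta(\bar h_\ell/12+\Gamma)+O(\eta^2)$, which is smaller.

In all three forms, InImDyn thus follows Lemma 4. If $\mathcal C$ does not halt, then $z\to0$, so $x\to x^*$. Moreover $E>0$ throughout, because $z\ne0$ vanishes at the alarm, so the payoff stays below 1.

### 6.3 Halting

It remains to show that a halting computation sends the population to the right cluster.

**Lemma 6.** *If $\mathcal C$ accepts, the trajectory reaches a state with $\pi(x)>1$ and $\langle x^+,x\rangle>0$. If $\mathcal C$ rejects, the same holds with $x^-$.*

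*Proof.* The two cases are symmetric, so suppose that $\mathcal C$ accepts in the $\kappa$th round. At the end of that round the flag $F_1$ equals $-1$, so
$$Y:=\eta_\kappa\xi^\kappa_{F_1}\ge\eta_\kappa\Lambda^2/3 .$$
The other entries of $\xi^\kappa$ are at most $3/2$, and those of $h^\kappa$ are at most $\Lambda$. By (4), up to errors of at most $Y/1000$,
$$r_{F_1^\pm}=\pm Y,\qquad r_{\alpha^\pm}=\mp\tfrac32Y,\qquad r_i=0\ \text{ for all other objects}.$$
Since $r_{\alpha^+}=-r_{\alpha^-}$ exactly and $0<E=O(\eta_\kappa^2)$, the next step is an infection by $\alpha^-$. It has $|\gamma-\frac32Y|\le Y/500$.

Adding $\gamma$ to $u_i$ changes $r_j$ by $(a_{ij}-1)\gamma$. Let $\chi_i=\pm1$ for $i\in S_\pm$, and put
$$\varphi=\sum_ix_i^+r_i=w\langle x^+,x\rangle .$$
Just after this step, $\chi_ir_i$ is about $Y/8$ at $F_1^\pm$, about $9Y/8$ at $F_2^\pm$ and about $3Y/2$ at $\alpha^+$. It is $O(\eta_\kappa^2)$ at $\alpha^-$. In particular $\varphi\ge Y/3$. If the payoff already exceeds 1, we are done. Otherwise let $w_1$ and $\pi_1$ be the current values of $w$ and $\pi$, and let $\Theta$ be the sum of $|\gamma|$ over the steps that follow.

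As long as $\pi(x)\le1$, the monotonicity of the payoff gives, for small $\eta_0$,
$$0\le E/w=w(1-\pi(x))\le(w_1+\Theta)(1-\pi_1)\le(Y+\Theta)/200 .$$
We claim that during this time
$$\varphi\ge\frac{Y+\Theta}{48},\qquad|r_j|\le\frac{Y+\Theta}{200}\quad(j\notin S_+\cup S_-),\qquad\chi_ir_i\ge-\frac{Y+\Theta}{200}\quad(i\in S_+\cup S_-).\tag{8}$$

These inequalities hold initially. Suppose they hold before some step. By (6), some member of $S_+$ has advantage at least $(Y+\Theta)/(48w)$. An object outside $S_+\cup S_-$ has absolute advantage at most $(Y+\Theta)/(100w)$. So does an object inside whose advantage has sign $-\chi_i$. The step therefore chooses $i\in S_+\cup S_-$ and has $\chi_i\gamma>0$.

We check the three inequalities after the step.

- The quantity $\varphi$ changes by $\gamma(\pi(e^i|x^+)-1)$, which is at least $|\gamma|/48$.
- Outside residuals change by at most $\varepsilon|\gamma|$.
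- For $j\ne i$ in $S_+\cup S_-$ we have $\chi_i\chi_j(a_{ij}-1)\ge0$, so $\chi_jr_j$ does not decrease. The advantage of $i$ does not change sign, so $\chi_ir_i\ge-|E|/w$ after the step.

This proves (8), whether or not the step stops at the boundary of $\Delta$.

While $\pi(x)\le1$, the largest advantage is thus at least
$$\frac{Y+\Theta}{48(w_1+\Theta)}\ge\frac1{48}\min\{Y/w_1,1\}.$$
By Lemma 1 this cannot last forever. The step that takes the payoff above 1 also increases $\varphi$, so $\langle x^+,x\rangle>0$ at that time. ∎

Lemmas 5 and 6 complete the proof of Theorem 1.

## 7 From InImDyn to Other Greedy Methods

The simulation itself does not need a saddle point. For a positive definite matrix $M$ with unit diagonal, consider the following methods.

1. The Gauss–Southwell iteration for minimizing $z^\top Mz$.
2. Matching pursuit [17], for a dictionary of unit vectors with Gram matrix $M$.
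3. The Frank–Wolfe method [18] with exact line search, for minimizing $v^\top Mv$ over the unit $\ell^1$ ball.
4. InImDyn on the graph of Section 6.1 with $b=e$. Its payoff is now strictly concave on $\Delta$, and the barycenter is its only equilibrium.

For each method let $\mathrm{err}_t$ be the distance to the solution after $t$ steps; for matching pursuit it is the norm of the unexplained signal. Linear upper bounds on such errors are well known (see, e.g., [19]). The actual rate, however, is not computable.

**Theorem 2.** *For every $\varepsilon>0$ there are a rational positive definite matrix $M$, with unit diagonal and $\|M-I\|\le\varepsilon$, and a rational $\vartheta\in(0,1)$ with the following property. For each of the four methods, it is undecidable, given a rational starting point, whether $\limsup_t\mathrm{err}_t^{1/t}<\vartheta$.*

*Proof.* Let $\mathcal C$ be universal, with $n_1$ instructions. Remove the flags and the alarm. Append to the round $n_1+1$ copies of $\mathrm{move}(Q_{\rm accept};\emptyset;\{Q_{\rm accept},B\})$, where $B$ is a counter. Now every round ends at a running vector, and Lemmas 2–4 hold with the same proofs for all rounds.

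Split $M-I$ according to the three kinds of entries listed in Section 5.1. Their spectral norms are at most $\sqrt{L\rho}$, $L\rho$ and $\sqrt s$. The first two bounds follow from row and column sums, and the third from (1). Since $L\le pn_0$, we get $\|M-I\|\le\min\{\varepsilon,1/2\}$ for large $q$.

Each method yields a $C$-greedy sequence started at $z^0$. For Gauss–Southwell this is immediate, and for InImDyn it was shown in Section 6.2. For matching pursuit, write $M=\Phi^\top\Phi$ with $\Phi$ rational, again by the four-square theorem. The unexplained signal $\Phi z$ has inner products $Mz$ with the dictionary, so $z$ follows the Gauss–Southwell iteration.

For Frank–Wolfe, write $v=z/w$, with $w=1$ initially. The method chooses $i$ maximizing $|r_i|$ and moves to
$$\frac{z-\gamma\,\mathrm{sgn}(r_i)\,e^i}{w+\gamma}.$$
The optimal $\gamma$ is given by (7) with $|r_i|$ in place of $r_i$. These values of $\gamma$ are summable, so $w$ stays bounded.

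By Lemma 4, in all four cases $\mathrm{err}_t$ is within constant factors of $\eta\rho^\kappa$ during round $\kappa$. We now count steps. Let $|R|$ be the sum of the registers. Each low gate lowers $|R|$ by one, the number of increments in a round is fixed, and each high gate costs two extra updates. Hence, for a constant $n_2$, the first $\kappa$ rounds take exactly
$$n_2\kappa+2(|R^\kappa|-|R^0|)$$
steps.

If $\mathcal C$ does not accept, then $|R|$ grows by at most $n_1$ per round, and
$$\limsup_t\mathrm{err}_t^{1/t}\le\rho^{1/(n_2+2n_1)}.$$
If $\mathcal C$ accepts, then eventually $|R|$ grows by exactly $n_1+1$ per round, and
$$\lim_t\mathrm{err}_t^{1/t}=\rho^{1/(n_2+2n_1+2)}.$$
Any rational $\vartheta$ strictly between these two numbers has the required property. ∎

The gap between the two rates is fixed but very small. For Gauss–Southwell and Frank–Wolfe, Lemma 4 allows an arbitrary small perturbation $f^0$ of the start. Each computation is therefore carried out by an open ball of starting points.
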